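\documentclass{amsart}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[square]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathbb Y}
\newcommand{\D}{\mathcal D}
\newcommand{\Law}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]

\title[Change points with non-identifiable neural networks]{Estimation of Change Points using Neural Networks without Identifiability, Convergence or Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the change point estimator of Kirch and Schwaar, which fits a neural network to a non-linear (auto-)regressive time series and maximizes the CUSUM of the fitted scores. Its rate and limit distribution are known for a fixed shallow network with a unique, non-degenerate best approximating parameter. For Markovian series, we extend both results to networks of any size whose weights need be neither identifiable nor convergent. It suffices that the scores have an integrable envelope and that the training sees the data through a sum of entropy $o(n)$. Whenever the mean of the fitted score changes by a non-vanishing amount, the error is $O_P(1)$ and behaves as if the network had been trained on an independent series. The order $o(n)$ is sharp. The second regime starts from the last values of the first, and no mixing rate is needed. Finally, under geometric mixing, we derive the rate and a pivotal limit for shrinking changes.
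\end{abstract}

\maketitle

\section{Introduction}
Time series in finance, medicine or the environmental sciences are often recorded over periods during which their dynamics change. Before a model is used for forecasting, one has to know when the change happened and how reliable that date is. If the dynamics are non-linear and unknown, it is natural to approximate them by a neural network.

The classical theory covers parametric models. There, the error of the estimated change point is $O_P(1)$ and converges to the maximizer of a two-sided random walk with drift (\cite{Hinkley,AHV,Ling}). \cite{KT} brought neural networks into this theory by cumulating residuals. \cite{KS}, henceforth KS, cumulate the whole score vector and obtain the rate and the limit distribution of the resulting estimator (their Theorems 3.2 and 3.3).

Their proofs rest on a central limit theorem for the fitted weights. The network is therefore fixed and shallow, the global least squares solution has to be found, and the population loss needs a unique minimizer with a positive definite Hessian. The last condition fails as soon as a neuron is superfluous (see e.g.\ \cite{Rynkiewicz}), and it can fail for a plain change in the mean. KS also restart the series independently at the change point, and they name the continued series as a desirable extension.

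Other work either restricts the class of functions or separates training from evaluation. \cite{Duembgen} and \cite{BWZ} obtain the rate for random seminorms dominated by a fixed function class, and \cite{MS} obtain it for kernel residuals. \cite{LFFW} train networks on separate labeled series, \cite{GM} use different windows for training and testing, and \cite{QWWZ} propose cross-fitting. The confidence sets of \cite{HR} allow arbitrary scores for exchangeable segments, while their size is analyzed for a score learned from independent data. We know of no limit distribution for a network that is fitted to the same dependent observations and does not converge.

In this work, we keep the estimator of KS and replace their conditions on the fitted weights by a condition on how the data enter the training, namely through a sum over time whose entropy $H_n$ is $o(n)$. This covers any optimizer that evaluates the loss of a logistic network with bounded inner weights, and its derivatives, polynomially often and with polynomially small random rounding errors. It also covers every training method for every architecture on shuffled, suitably rounded examples. We prove the rate $O_P(1)$ (Theorem~\ref{thm:rate}) and show that the limit law of KS holds conditionally on the trained network (Theorem~\ref{thm:law} and Corollary~\ref{cor:law}). The rate can fail if $H_n\le\epsilon n$, however small $\epsilon>0$ is (Proposition~\ref{prop:sharp}). For changes of size $\delta_n\to0$, which KS do not treat, we obtain the rate $\delta_n^{-2}$ and a limit that does not depend on the training (Theorem~\ref{thm:local}).

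The difficulty is that the limit law is determined by the few observations next to the change, so that one bit of information about them can destroy it. Information bounds such as those of \cite{RZ} and \cite{XR}, applied with the total entropy, only control averages over more than $H_n$ observations. We show that the observations next to the change receive only a share of order $H_n/n$ of the information in a sum, up to a mixing term. For this we adapt the entropy increments that \cite{Derriennic} and \cite{KV} use for random walks on groups. We combine them with the device of \cite{Breiman} of dominating a martingale by its supremum inside an ergodic average, and with the martingale approximation of \cite{GL}.

Section~\ref{sec:model} describes the model and the training. Section~\ref{sec:cp} contains the results on the change point estimator, and Section~\ref{sec:ex} gives examples and counterexamples. After a short conclusion, the proofs are collected in the attachment.

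\section{Modeling with neural networks}\label{sec:model}
We begin with the time series and then turn to the trained network.

\subsection{Model}
\begin{enumerate}[label=\textbf{N.\arabic*},leftmargin=*,series=N]
\item The regressors are $\Y_t=(X_{t-1},\dots,X_{t-p},V_{t-1},\dots,V_{t-d})$, where $\{V_t\}$ is exogenous. We observe $Z_t=(X_t,\Y_t)$, $t=1,\dots,n$, with values in a Borel subset of $\R^{\bar d}$, $\bar d=1+p+d$.
\item We write $\tv{Q-Q'}=\sup_B|Q(B)-Q'(B)|$ and $Qf=\int f\,dQ$. For random elements $U,U'$ let $\beta(U,U')=\tv{\Law(U,U')-\Law(U)\otimes\Law(U')}$.
\end{enumerate}
The change point is $m=\lfloor\lambda n\rfloor$ with $0<\lambda<1$, and the leading example is
\begin{equation}\label{eq:model}
X_t=\begin{cases}g_1(\Y_t)+\e_t,&t\le m,\\ g_2(\Y_t)+\e_t,&t>m.\end{cases}
\end{equation}
Here the lagged values in $\Y_{m+1}$ come from the first regime. We only use the following properties.
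\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*,series=A]
\item\label{A:markov} $\{Z_t:t\in\Z\}$ is a Markov chain. For $t\le m$ it is stationary with kernel $P_1$ and marginal law $\pi_1$. For $t>m$, $Z_t$ is drawn from $P_2(Z_{t-1},\cdot)$, where $P_2$ has an invariant law $\pi_2$. For $i=1,2$,
\[
\beta_i(k)=\int\tv{P_i^k(z,\cdot)-\pi_i}\,\pi_i(dz)\to0\qquad(k\to\infty).
\]
\item\label{A:ac} It holds $\pi_1\ll\pi_2$ and $P_1(z,\cdot)\ll P_2(z,\cdot)$ for all $z$.
\end{enumerate}
In \eqref{eq:model} we always take $\{\e_t\}$ and $\{V_t\}$ to be independent i.i.d.\ sequences, where $\e_t$ has a positive density, and we assume that both regimes have an invariant law. For $k\ge\max(p+1,d)$, all the laws $P_i^k(z,\cdot)$ are then equivalent. So \ref{A:markov} follows from Doob's theorem (see \cite{KuSch}), and \ref{A:ac} holds as well.

Except in Section~\ref{sec:local}, the kernels do not depend on $n$, and hence neither does the law of $\zeta=(Z_{m+t})_{t\in\Z}$.

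\subsection{Properties of the trained network}
The training returns an element $\hat\tau$ of a Borel space $\mathcal T_n$. It specifies an architecture $f$, weights $\hat\theta$ and a positive semi-definite matrix $\hat A$. The fitted score is
\begin{equation}\label{eq:score}
\hat\phi(x,y)=\phi((x,y),\hat\tau)=\hat A^{1/2}\,\nabla_\theta f(y,\hat\theta)\,\big(x-f(y,\hat\theta)\big).
\end{equation}
Theorems~\ref{thm:rate}--\ref{thm:local} do not use this form. They hold for any jointly measurable $\phi$ with values in $\ell^2$.
\begin{enumerate}[resume*=A]
\item\label{A:env} There is a function $F$ with $\pi_1F+\pi_2F<\infty$ such that $\|\phi(z,\tau)\|\le F(z)$ for all $z$, $n$ and $\tau\in\mathcal T_n$.
\end{enumerate}
For the network of KS,
\begin{equation}\label{eq:net}
f(y,\theta)=\nu_0+\sum_{i=1}^h\nu_i\,\psi(\langle a_i,y\rangle+b_i),
\end{equation}
with $\psi,\psi'$ bounded and continuous, fixed $h$, $\theta$ in a compact set $\Theta$ and $\|\hat A\|\le1$, one can take $F=C(1+|x|)(1+\|y\|)$. So second moments suffice. The same envelope works for every width $h$ if $\sum_i|\nu_i|$ is bounded and the derivatives with respect to $\nu_1,\dots,\nu_h$ are scaled by $h^{-1/2}$. For an arbitrary deep network, clipping the score to the unit ball gives $F=1$.

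The next assumption replaces identifiability, the condition on the Hessian and global optimization.
\begin{enumerate}[resume*=A]
\item\label{A:sum} There are a deterministic measurable map $\chi_n$ into a countable abelian group, a seed $\omega$ independent of the series, and a measurable map $\Phi_n$ into $\mathcal T_n$ such that
\[
P\big(\hat\tau=\Phi_n(S,\omega)\big)\to1,\qquad S=\sum_{t=1}^n\chi_n(Z_t).
\]
By $H_n$ we denote the largest Shannon entropy of $\sum_{t=1}^k\chi_n(\xi_t)$, where $k\le n$ and $\{\xi_t\}$ is the stationary chain of either regime.
\end{enumerate}
The map $\Phi_n$ is arbitrary, and the algorithm does not have to compute $S$. Part b) below uses a version of the statistical queries of \cite{Kearns}.

\begin{Proposition}\label{prop:training}
Assume \ref{A:markov} and \ref{A:ac}. Then \ref{A:sum} holds with $H_n=o(n)$ in each of the following cases.
\begin{enumerate}[label=\alph*)]
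\item Each $Z_t$ is rounded to a deterministic grid with $K_n=o(n)$ points, and $\hat\tau$ is any randomized function of the unordered collection of rounded examples.
\item Both $\pi_i$ have a finite moment of some positive order, and $K,\rho>0$ are fixed. The training accesses the data through at most $n^K$ adaptively chosen sums $\sum_t\ell(Z_t)$. Each real function $\ell$ extends holomorphically to $\{\max_j|\operatorname{Im}z_j|<\rho\}$ and is bounded there by $n^K(1+\|z\|)^K$. Each sum is returned as $n^{-K}\lfloor n^K\sum_t\ell(Z_t)+U\rfloor$ with a fresh uniform variable $U$ on $[0,1]$.
\end{enumerate}
If both $\pi_i$ have an exponential moment, then $H_n=O((\log n)^{3\bar d+2})$ in b).
\end{Proposition}

Case a) includes stochastic gradient descent for deep networks, with the architecture chosen by cross-validation over random folds. Case b) works with the unrounded data. For \eqref{eq:net} with logistic $\psi$, bounded $a_i$, and polynomially bounded $h$ and $\nu_i$, it permits evaluations of the loss $Q_n(\theta)=\sum_t(X_t-f(\Y_t,\theta))^2$, its gradient, its Hessian and the empirical covariance of the scores. It thus covers gradient and Newton type methods, whether or not they converge. For fixed $h$ and compact $\Theta$ it also covers grid search, and hence global least squares up to an error that is any prescribed negative power of $n$.

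\begin{enumerate}[resume*=N]
\item Let $\mu_i=\pi_i\hat\phi$, where $\hat\tau$ is held fixed in the integral, and let $\D=\mu_1-\mu_2$. These vectors are random. Let $R_n(r)$ be the larger of
\[
\max_{r\le j\le m}\Big\|\frac1j\sum_{t=m-j+1}^m\hat\phi(Z_t)-\mu_1\Big\|,\qquad
\max_{r\le j\le n-m}\Big\|\frac1j\sum_{t=m+1}^{m+j}\hat\phi(Z_t)-\mu_2\Big\|.
\]
\end{enumerate}
The following result takes the place of the consistency and asymptotic normality of $\hat\theta$.

\begin{Proposition}\label{prop:key}
Assume \ref{A:markov}--\ref{A:sum} with $H_n=o(n)$. Then
\begin{enumerate}[label=\alph*)]
\item $\lim_{r\to\infty}\limsup_{n\to\infty}P(R_n(r)>x)=0$ for every $x>0$;
\item $\beta\big(\hat\tau,(Z_{m-r},\dots,Z_{m+r})\big)\to0$ for every fixed $r$.
\end{enumerate}
\end{Proposition}

\section{Change point procedures}\label{sec:cp}
Fix $0\le\gamma\le1/2$ and $0\le\eta<\min(\lambda,1-\lambda)$, and let $w(s)=(s(1-s))^{-\gamma}$. We consider any measurable choice of
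\begin{equation}\label{eq:est}
\hat m\in\argmax_{\eta n<k<(1-\eta)n}w(k/n)\,\|C_k\|,\qquad
C_k=\sum_{t=1}^k\hat\phi(Z_t)-\frac kn\sum_{t=1}^n\hat\phi(Z_t).
\end{equation}
The sums run over the original observations, the same ones that were used for training. If $\hat\theta$ is a stationary point of $Q_n$, the last sum vanishes and \eqref{eq:est} is the estimator of KS. Their detectability condition corresponds to $\|\D\|$ being bounded away from zero.

\subsection{Fixed changes}
We start with the rate of convergence.

\begin{Theorem}\label{thm:rate}
Assume \ref{A:markov}--\ref{A:sum} with $H_n=o(n)$. For every $\delta>0$,
\[
\lim_{r\to\infty}\limsup_{n\to\infty}P\big(|\hat m-m|\ge r,\ \|\D\|\ge\delta\big)=0.
\]
In particular, $\hat m-m=O_P(1)$ if $1/\|\D\|=O_P(1)$.
\end{Theorem}

Let $\kappa=\gamma(1-\lambda)+(1-\gamma)\lambda$, and put $g(s)=\kappa$ for $s\ge0$ and $g(s)=1-\kappa$ for $s<0$. For a two-sided sequence $\zeta'$ and $s\in\Z$ define
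\begin{equation}\label{eq:W}
W_s(\hat\tau,\zeta')=-|s|\,g(s)\|\D\|^2+
\begin{cases}
\sum_{t=1}^s\langle\D,\hat\phi(\zeta'_t)-\mu_2\rangle,&s\ge0,\\[1mm]
-\sum_{t=s+1}^0\langle\D,\hat\phi(\zeta'_t)-\mu_1\rangle,&s<0.
\end{cases}
\end{equation}
This is the limit process of KS, with the trained network in place of the best approximating one. (Compared with the display in their Theorem 3.3, the regimes are assigned to the two sides as in their proof, and the left sum carries a minus sign.)

\begin{Theorem}\label{thm:law}
Assume \ref{A:markov}--\ref{A:sum} with $H_n=o(n)$. For each $n$ there is, on an extended probability space, a copy $\zeta'$ of $\zeta$ that is \emph{independent of $\hat\tau$}, such that for all $\delta,\epsilon>0$
\[
P\Big(W_{\hat m-m}(\hat\tau,\zeta')<\max_{s\in\Z}W_s(\hat\tau,\zeta')-\epsilon,\ \|\D\|\ge\delta\Big)\to0.
\]
\end{Theorem}

The tolerance $\epsilon$ is only needed because of possible near ties. Let $\Lambda(\tau)$ be the law of the smallest maximizer of $W(\tau,\zeta)$ for fixed $\tau$ with $\D\neq0$, and any fixed law otherwise.

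\begin{Corollary}\label{cor:law}
In Theorem~\ref{thm:law}, let $1/\|\D\|=O_P(1)$ and $1/|W_s-W_{s'}|=O_P(1)$ for all fixed $s\ne s'$. Then
\begin{equation}\label{eq:cond}
\E\,\tv{\Law(\hat m-m\mid\hat\tau)-\Lambda(\hat\tau)}\to0.
\end{equation}
The condition on $W$ holds automatically in model \eqref{eq:model} for the logistic network \eqref{eq:net} with fixed $h$, compact $\Theta$ and $\|\hat A\|\le1$, if $d=0$ or $V_t$ has a density.
\end{Corollary}

The unconditional law of the error is therefore approximated by the mixture $\E\Lambda(\hat\tau)$. The identifiable case is the one in which this mixture collapses to a single law. That case, and the rate for a fixed network, need neither \ref{A:sum} nor the Markov property. We record this because it contains Theorems 3.2 and 3.3 of KS for stationary regressors.

\begin{Proposition}\label{prop:fixed}
Let the data satisfy \ref{A:markov} and \ref{A:ac}, or let the two segments come from two stationary ergodic sequences that are independent or jointly stationary. Assume second moments in both regimes. Take \eqref{eq:net} with fixed $h$ and compact $\Theta$, and let $\hat\theta\in\Theta$ and $\hat A$ with $\|\hat A\|\le1$ be arbitrary statistics. Then the conclusion of Theorem~\ref{thm:rate} holds. If $\hat\tau$ converges in probability to a constant $\tilde\tau$ at which $\D\ne0$, then $\hat m-m$ maximizes $W(\tilde\tau,\zeta)$ with probability tending to one.
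\end{Proposition}

\subsection{Shrinking changes}\label{sec:local}
Now the kernels may depend on $n$, and \ref{A:ac} is replaced by the following assumption.
\begin{enumerate}[resume*=A]
\item\label{A:local} There are constants $C$ and $\upsilon>2$ with $\beta_i(k)\le Ce^{-k/C}$ and $\pi_iF^\upsilon\le C$ for all $i,k,n$. Furthermore, $\tv{\pi_1\otimes P_1-\pi_2\otimes P_2}\to0$.
\end{enumerate}
In \eqref{eq:model} with $F=C(1+|x|)(1+\|y\|)$, this holds if the $g_i$ are uniformly bounded, $\sup|g_1-g_2|\to0$, the error density is continuous, and $\e_t,V_t$ have $\upsilon$ moments. Indeed, the chains then satisfy Doeblin's condition uniformly in $n$. Proposition~\ref{prop:training} remains valid under \ref{A:local} if its moment conditions hold uniformly.

Let $\hat\sigma^2$ be the long-run variance of $\langle\D,\hat\phi\rangle/\|\D\|$ in the first regime, again with $\hat\tau$ held fixed.

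\begin{Theorem}\label{thm:local}
Assume \ref{A:markov}, \ref{A:env}--\ref{A:local} and $\eta>0$. Let $\delta_n\to0$ satisfy $H_n+1=o(n\delta_n^2)$, and let $\|\D\|/\delta_n$ and its reciprocal be $O_P(1)$. Then $\hat m-m=O_P(\delta_n^{-2})$. If also $1/\hat\sigma=O_P(1)$, then
\[
\frac{\|\D\|^2}{\hat\sigma^2}\,(\hat m-m)\overset{d}{\longrightarrow}\argmax_{s\in\R}\{B(s)-|s|\,g(s)\},
\]
where $B$ is a two-sided standard Wiener process.
\end{Theorem}

The training enters only through the factor $\|\D\|^2/\hat\sigma^2$, which may stay random even after division by $\delta_n^2$. In Proposition~\ref{prop:training}~b) with exponential moments, $\delta_n$ may come within a power of $\log n$ of $n^{-1/2}$. The rate is optimal for Gaussian errors and $\sup|g_1-g_2|=O(\delta_n)$, because the models with changes at $m$ and $m+j$ then have Kullback--Leibler divergence $O(j\delta_n^2)$.

\section{Examples and counterexamples}\label{sec:ex}

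\subsection{Non-identifiable networks}
Take \eqref{eq:model} with $p=0$, centered errors of finite variance, a bounded regressor with a density, and constants $g_1\ne g_2$. Fit a logistic network with $h\ge1$ neurons. The best approximation is constant. It is attained on a continuum of parameters, so the results of KS do not apply. On the other hand, the mean of the residual changes by $g_1-g_2$ for every $\theta$. Hence, for any fixed positive definite $A$, \eqref{eq:cond} holds for every training method in Proposition~\ref{prop:training} with values in a compact $\Theta$.

The same is true for arbitrary bounded $g_1,g_2$ with $P(g_1(\Y_t)\ne g_2(\Y_t))>0$ if one neuron keeps inner weights $(a,b)$ drawn from a fixed density. The score coordinate of its outer weight changes in mean by $\E[\psi(\langle a,\Y_t\rangle+b)(g_1-g_2)(\Y_t)]$, whatever the other weights are. This is non-zero for almost all $(a,b)$, as in \cite{SW}.

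\subsection{Sharpness of the entropy condition}
\begin{Proposition}\label{prop:sharp}
Let $\eta=\gamma=0$. In model \eqref{eq:model} take $p=0$, $d=1$, $g_1=1$, $g_2=-1$, standard normal errors, and $V_t$ uniform on $[0,1]$. For every $\epsilon>0$ there is a way of training logistic networks \eqref{eq:net} that satisfies \ref{A:env} and \ref{A:sum} with $H_n\le\epsilon n$ for large $n$, such that $\|\D\|$ converges in probability to a positive constant but $\hat m/n$ is not consistent for $\lambda$.
\end{Proposition}

\subsection{Symmetry is not enough}
The sum in \ref{A:sum} cannot be replaced by a symmetric function of $Z_1,\dots,Z_n$, even one with only two values. Take the same change in the mean with $p=1$ and $d=0$. Let $A$ select the intercept, and let $\theta'\neq\theta''$ both have zero outer weights. Both give the ordinary CUSUM estimator $\hat m$. Almost surely, the unordered pairs $(X_t,X_{t-1})$ determine the series. So the rule that returns $\theta'$ if $\hat m=\lfloor\lambda n\rfloor$, and $\theta''$ otherwise, is symmetric. Given $\hat\theta=\theta'$ the error is zero, whereas $0<\Lambda(\{0\})<1$. Thus \eqref{eq:cond} fails.

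\section{Conclusion}
The rate and the limit distribution of the neural network CUSUM estimator do not require an asymptotic theory for the weights. They hold whenever the fitted score sees the change and the training acts through a sum of entropy $o(n)$, and this order cannot be increased.

Some questions remain open. For non-identifiable networks, our limit law covers least squares solutions up to an arbitrarily small polynomial error, while for the exact minimizer we only obtain the rate. Theorems~\ref{thm:rate}--\ref{thm:local} use the Markov property, and it would be interesting to allow general mixing regressors. We have also not treated the null distribution of the associated test.

\part*{Attachment}
\section{Proofs}
Throughout, $C$ denotes constants that do not depend on $n$. Replacing $\hat\tau$ by $\Phi_n(S,\omega)$ changes all joint laws by $o(1)$ in total variation. Under \ref{A:sum} we therefore identify the two.

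\subsection{Proofs of Section 2: Trained network}

\begin{proof}[Proof of Proposition~\ref{prop:training}]
In a), let $S$ be the vector of counts at the grid points. Then
\[
H_n\le\log\binom{n+K_n}{K_n}\le K_n\log\frac{e(n+K_n)}{K_n}=o(n).
\]

In b), let $c>0$ be the order of the moment. With probability tending to one, all observations satisfy $\|Z_t\|\le n^{2/c}$. For stationary chains this follows from Markov's inequality, and it carries over to the second segment by \ref{A:ac} or \ref{A:local}. Cover this ball by $n^{O(1)}$ disjoint cubes of side $\rho/4$, and write the points of the cube with corner $z_0$ as $z=z_0+\rho v/4$, $v\in[0,1)^{\bar d}$. Put $J=\lceil(\log n)^2\rceil$. Let $\chi_n(z)$ have one integer coordinate for every cube and every $\alpha\in\{0,\dots,J\}^{\bar d}$. It equals $\lfloor2^Jv^\alpha\rfloor$ if $z$ lies in that cube, and zero otherwise.

By Cauchy's estimates, the Taylor coefficient of $v^\alpha$ in $\ell(z_0+\rho v/4)$ is at most $n^{O(1)}2^{-|\alpha|}$ in absolute value. Hence, if all observations lie in the ball, $S$ determines every admissible sum up to an error $n^{O(1)}2^{-J}$. Run the algorithm a second time with these approximations and the same random numbers, which form the seed $\omega$. As long as the two runs agree, the next rounded answers differ with conditional probability at most $n^{O(1)}2^{-J}$. There are at most $n^K$ answers, so the runs agree with probability tending to one.

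Let $M$ be the number of cubes visited by $k\le n$ observations of a stationary chain. Given $M$, the sum takes at most $\big(n^{O(1)}(n2^J+1)^{(J+1)^{\bar d}}\big)^M$ values. Its entropy is therefore at most $\log(n+1)+CJ^{\bar d+1}\E M$. For every $x\ge1$ we have $\E M\le Cx^{\bar d}+n\,\pi_i(\|z\|>x)$. Choose $x=n^{1/(2\bar d)}$, or $x=C\log n$ if there is an exponential moment.
\end{proof}

In the next two lemmas, $\xi_0,\xi_1,\dots$ is a stationary Markov chain with kernel $P$, marginal law $\pi$ and non-increasing coefficients $\beta(k)=\beta(\xi_0,\xi_k)$, where we set $\beta(0)=1$. The sums $S_k=\sum_{t=1}^k\chi(\xi_t)$ have entropy at most $H$ for $k\le N$. For $l\le k$ put
\[
Q_{l,k}=\Law(\xi_1,\dots,\xi_l\mid\xi_0,S_k,\xi_k),\qquad Q_l=\Law(\xi_1,\dots,\xi_l\mid\xi_0).
\]
By the Markov property, $Q_{l,k}$ is also the conditional law given $(\xi_0,S_k,\xi_k,\xi_{k+1},\dots)$. These $\sigma$-fields decrease in $k$, because $S_{k+1}=S_k+\chi(\xi_{k+1})$. Thus $(Q_{l,k})_{k\ge l}$ is a reverse martingale. We use the Hellinger distance $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It satisfies $\tv{Q-Q'}^2\le d_H^2\le2\tv{Q-Q'}$, and $d_H^2$ is at most the Kullback--Leibler divergence.

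\begin{Lemma}\label{lem:info}
Let $k\le N$. If $k\ge3l$, or if $l=1\le k$, then
\[
\E\,d_H^2(Q_{l,k},Q_l)\le10\,lH/k+8\,\beta(\lfloor k/3\rfloor).
\]
\end{Lemma}

\begin{proof}
For $k<3$ the bound exceeds $2$ and is trivial. Otherwise let $K=\lfloor k/3\rfloor$, so that $K\ge\max(l,k/5)$. Let $2K<j\le3K$ and $Q'_{l,j}=\Law(\xi_1,\dots,\xi_l\mid\xi_0,\xi_j)$. Then
\[
\E\tv{Q'_{l,j}-Q_l}=\E\tv{P^{j-l}(\xi_l,\cdot)-P^j(\xi_0,\cdot)}\le2\beta(K).
\]
Indeed, both expectations equal the distance between the law of $(\xi_0,\dots,\xi_l,\xi_j)$ and the law in which $(\xi_1,\dots,\xi_l)$ and $\xi_j$ are made conditionally independent given $\xi_0$.

Let $\mathsf h_j\in[0,H]$ be the conditional entropy of $S_j$ given $(\xi_0,\xi_j)$. The conditional entropy of $S_j$ given $(\xi_0,\dots,\xi_l,\xi_j)$ equals that of $S_j-S_l$ given $(\xi_l,\xi_j)$, which is $\mathsf h_{j-l}$ by stationarity. The expected Kullback--Leibler divergence of $Q_{l,j}$ from $Q'_{l,j}$ is therefore the conditional mutual information
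\[
I(\xi_1,\dots,\xi_l;S_j\mid\xi_0,\xi_j)=\mathsf h_j-\mathsf h_{j-l}.
\]
The triangle inequality gives
\[
\E\,d_H^2(Q_{l,j},Q_l)\le2(\mathsf h_j-\mathsf h_{j-l})+8\beta(K).
\]
By convexity and the reverse martingale property, the left side is non-increasing in $j$. Average over $2K<j\le3K$ and use that $\sum_j(\mathsf h_j-\mathsf h_{j-l})\le lH$ by telescoping.
\end{proof}

The next lemma is a H\'ajek--R\'enyi type inequality for a function chosen from the same data. Norms $\|\cdot\|_a$ are $L^a$ norms under the stationary law.

\begin{Lemma}\label{lem:HR}
Let $\Xi$ be conditionally independent of the chain given $\xi_0$. Let $\hat\phi$ be determined by $(\Xi,\xi_0,S_N)$, with $\|\hat\phi\|\le F$ and $\|F\|_\upsilon<\infty$ for some $\upsilon>2$. Put
\[
\varsigma=\frac14-\frac1{2\upsilon},\qquad\iota_N=\sqrt{\frac HN}+\frac1N\sum_{k=0}^N\sqrt{\beta(k)}.
\]
Then, for all $r,L\ge1$ and with $C$ depending only on $\upsilon$,
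\[
\E\max_{r\le j\le N+1}\Big\|\frac1j\sum_{t=0}^{j-1}\hat\phi(\xi_t)-\pi\hat\phi\Big\|
\le C\|F\|_\upsilon\Big\{(r^{-1/2}+\iota_N)\sum_{k=0}^{L-1}\beta(k)^\varsigma+\beta(L)^\varsigma\Big\}.
\]
\end{Lemma}

\begin{proof}
Define $a>2$ by $1/a=\varsigma+1/\upsilon$, and let $e_k(z)=\int F\,d|P^k(z,\cdot)-\pi|$. H\"older's inequality gives
\[
e_k(z)\le\big(2\tv{P^k(z,\cdot)-\pi}\big)^{1-1/\upsilon}\big(P^kF^\upsilon(z)+\pi F^\upsilon\big)^{1/\upsilon}.
\]
Since $1-1/\upsilon\ge\varsigma$, a second application gives $\|e_k\|_a\le2\|F\|_\upsilon\beta(k)^\varsigma$. Put
\[
u=\sum_{k=0}^{L-1}(P^k\hat\phi-\pi\hat\phi),\qquad U=\sum_{k=0}^{L-1}e_k.
\]
The function $u$ is random, but $\|u\|\le U$, where $U$ is deterministic and $\|U\|_a\le2\|F\|_\upsilon\sum_{k<L}\beta(k)^\varsigma$.

Let $\mathcal G_t=\sigma(\Xi,\xi_0,\dots,\xi_t,S_N,\xi_N)$, so that $u$ is $\mathcal G_0$-measurable. From $u-Pu=\hat\phi-P^L\hat\phi$ we get $\sum_{t=0}^{j-1}(\hat\phi(\xi_t)-\pi\hat\phi)=B_1+B_2+B_3+B_4$ with
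\begin{align*}
B_1&=\sum_{t=0}^{j-1}\big(P^L\hat\phi(\xi_t)-\pi\hat\phi\big),&
B_2&=u(\xi_0)-Pu(\xi_{j-1}),\\
B_3&=\sum_{t=0}^{j-2}\big(u(\xi_{t+1})-\E[u(\xi_{t+1})\mid\mathcal G_t]\big),&
B_4&=\sum_{t=0}^{j-2}\big(\E[u(\xi_{t+1})\mid\mathcal G_t]-Pu(\xi_t)\big).
\end{align*}
We bound $\E\max_{j\ge r}\|B_i\|/j$ for each $i$. For $B_1$, the maximal ergodic inequality in $L^a$ gives $C\|e_L\|_a$. For $B_2$, bounding the squared maximum by the sum of squares gives $C\|U\|_2r^{-1/2}$. The term $B_3$ is a martingale in $\ell^2$ whose increments have second moment at most $\|U\|_2^2$. Doob's inequality on the ranges $2^ir\le j<2^{i+1}r$ again gives $C\|U\|_2r^{-1/2}$.

The term $B_4$ is the bias caused by training. In $\mathcal G_t$ we may replace $S_N$ by $S_N-S_t$. By the Markov property,
\[
\Law(\xi_{t+1}\mid\mathcal G_t)=\Law(\xi_{t+1}\mid\xi_t,S_N-S_t,\xi_N)=Q_{1,N-t}\circ\vartheta^t,
\]
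where $\vartheta$ is the time shift. So the $t$-th summand of $B_4$ has norm at most $\Delta_{N-t}\circ\vartheta^t$, where $\Delta_k=\int U\,d|Q_{1,k}-Q_1|$. By the Cauchy--Schwarz inequality,
\[
\Delta_k\le d_H(Q_{1,k},Q_1)\,\big(2Q_{1,k}U^2+2Q_1U^2\big)^{1/2}.
\]
Define $b>1$ by $1/b=1/2+1/a$. The inequalities of H\"older and Jensen and Lemma~\ref{lem:info} yield
\begin{equation}\label{eq:Delta}
\|\Delta_k\|_b\le C\|U\|_a\Big(\sqrt{H/k}+\sqrt{\beta(\lfloor k/3\rfloor)}\Big),\qquad1\le k\le N.
\end{equation}
As a convex function of a reverse martingale, $(\Delta_k)_{k\ge1}$ is a reverse submartingale. Let $\Delta^*=\sup_{k\ge N/2}\Delta_k$. Doob's inequality, \eqref{eq:Delta} at $k=\lceil N/2\rceil$ and the monotonicity of $\beta$ give $\|\Delta^*\|_b\le C\|U\|_a\iota_N$. Summands with $N-t<N/2$ only occur if $j>N/2$. Therefore
\[
\max_{j\le N+1}\frac{\|B_4\|}j\le\sup_{j\ge1}\frac1j\sum_{t=0}^{j-1}\Delta^*\circ\vartheta^t+\frac2N\sum_{1\le k<N/2}\Delta_k\circ\vartheta^{N-k}.
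\]
Both terms have expectation at most $C\|U\|_a\iota_N$, the first by the maximal ergodic inequality in $L^b$ and the second by \eqref{eq:Delta}.
\end{proof}

We apply the lemmas to the two sides of the change.
\begin{itemize}[leftmargin=*]
\item The \emph{left chain} is $\xi_t=Z_{m-t}$, with $N=m-1$. It is a stationary Markov chain with coefficients $\beta_1(k)$, as these are invariant under time reversal.
\item The \emph{right chain} is $\xi_t=Z_{m+1+t}$, with $N=n-m-1$.
\end{itemize}
In each case $\Xi$ consists of $\omega$ and the observations on the other side. The right chain starts from $\pi_1P_2$. Its \emph{reference law} is obtained by giving $\xi_0$ the law $\pi_2$ and keeping all conditional laws given $\xi_0$. Under \ref{A:ac}, the true law has the density $(d\pi_1P_2/d\pi_2)(\xi_0)$ with respect to the reference law. This function does not depend on $n$, so small reference probabilities imply small true probabilities, uniformly in $n$. Under \ref{A:local}, the two laws have distance at most $\tv{\pi_1-\pi_2}\to0$.

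\begin{proof}[Proof of Proposition~\ref{prop:key}]
a) We may treat the two sides separately and use the reference law on the right. Note that $\iota_N\to0$. Apply Lemma~\ref{lem:HR} to $\hat\phi\,\mathbf 1_{\{F\le K\}}$, with envelope $K$ and $\upsilon=4$. The bound tends to zero if we let $n$, then $r$ and then $L$ tend to infinity. With $F_K=F\mathbf 1_{\{F>K\}}$, the rest of the score contributes at most $\pi F_K+\sup_jj^{-1}\sum_{t<j}F_K(\xi_t)$. By the maximal ergodic theorem, this tends to zero in probability as $K\to\infty$.

b) Since $\omega$ is independent of the series, we may replace $\hat\tau$ by $S$. Fix $L>r$ and now let $\xi_t=Z_{m-L+t}$, $l=L+r$ and $N=n-m+L$. Let $P^*$ be the law under which $\xi$ is the stationary chain with kernel $P_2$. By \ref{A:ac}, the true law of $\xi$ has a density $\varrho(\xi_0,\dots,\xi_L)$ with respect to $P^*$, and $\varrho$ does not depend on $n$.

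Let $\Gamma_n$ be the law of $(\xi_0,\dots,\xi_l,S_N)$ under $P^*$. Let $\Gamma_n'$ be the law obtained by redrawing $S_N$ from its conditional law given $\xi_0$ alone. Lemma~\ref{lem:info} with $k=N$ gives $\tv{\Gamma_n-\Gamma_n'}\to0$. For every $K$,
\[
\tv{\varrho\Gamma_n-\varrho\Gamma_n'}\le K\tv{\Gamma_n-\Gamma_n'}+\E^*\big[\varrho\mathbf 1_{\{\varrho>K\}}\big],
\]
so the left side tends to zero as well. Here $\varrho\Gamma_n$ is the true law. Under $\varrho\Gamma_n'$, the path $(\xi_0,\dots,\xi_l)$ has its true law, and $S_N$ depends on it only through $\xi_0$.

The remaining part $S-S_N=\sum_{t=1}^{m-L}\chi_n(Z_t)$ is conditionally independent of $\xi$ given $\xi_0$. Up to $o(1)$ in total variation, $S$ is thus conditionally independent of $(\xi_1,\dots,\xi_l)$ given $\xi_0=Z_{m-L}$. It follows that
\begin{align*}
\beta\big(S,(Z_{m-r},\dots,Z_{m+r})\big)&\le\beta\big(Z_{m-L},(Z_{m-r},\dots,Z_{m+r})\big)+o(1)\\
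&=\beta_1(L-r)+o(1).
\end{align*}
Finally let $L\to\infty$.
\end{proof}

\subsection{Proofs of Section 3: Change point estimator}
\subsubsection{Preliminary results}
The following lemma is deterministic. Write $\lambda_n=m/n$, $T_k=w(k/n)\|C_k\|$ and $\bar R=R_n(\min(m,n-m))$. Put $\tilde\phi_t=\hat\phi(Z_t)-\mu_1$ for $t\le m$ and $\tilde\phi_t=\hat\phi(Z_t)-\mu_2$ for $t>m$. Let $\Sigma_s$ stand for $\sum_{t=m+1}^{m+s}$ if $s\ge0$ and for $-\sum_{t=m+s+1}^m$ if $s<0$.

\begin{Lemma}\label{lem:det}
Let $\alpha>0$, $\alpha\le\lambda_n\le1-\alpha$ and $\D\ne0$.
\begin{enumerate}[label=\alph*)]
\item It holds $\|C_m-n\lambda_n(1-\lambda_n)\D\|\le2n\lambda_n(1-\lambda_n)\bar R$.
\item If $1\le r\le\min(m,n-m)$ and $R_n(r)\le\alpha^2\|\D\|/10$, then $T_k<T_m$ for all $k\in[\alpha n,(1-\alpha)n]$ with $|k-m|\ge r$.
\item Let $l\ge1$, $m\pm l\in[\alpha n,(1-\alpha)n]$ and $\bar R\le\|\D\|$. Put $G=l\|\D\|+\max_{|s|\le l}\|\Sigma_s\tilde\phi_t\|$. Then, with $C$ depending only on $\alpha$,
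\[
\max_{|s|\le l}\Big|\frac{T_{m+s}^2-T_m^2}{2n\lambda_n(1-\lambda_n)w^2(\lambda_n)}-W_s(\hat\tau,\zeta)\Big|\le C\,G\,(\bar R+G/n).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $C_k=v_k\D+E_k$, where $v_k=\min(k,m)-km/n$ and $E_k=\sum_{t=1}^k\tilde\phi_t-\frac kn\sum_{t=1}^n\tilde\phi_t$. Part a) follows from $E_m=(1-\lambda_n)\sum_{t\le m}\tilde\phi_t-\lambda_n\sum_{t>m}\tilde\phi_t$.

For b), abbreviate $R=R_n(r)\ge\bar R$. We have $\|E_k-E_m\|\le2|k-m|R$, $\|E_m\|\le2v_mR$ and $|v_m-v_k|\le|k-m|$. Hence
\[
\Big\|C_k-\frac{v_k}{v_m}C_m\Big\|=\Big\|E_k-\frac{v_k}{v_m}E_m\Big\|\le4|k-m|R.
\]
The function $w(s)(\min(s,\lambda_n)-s\lambda_n)$ has derivative at least $(1-\lambda_n)/2$ to the left of $\lambda_n$ and at most $-\lambda_n/2$ to the right. So $u_k=w(k/n)v_k$ satisfies $u_m-u_k\ge\alpha|k-m|/2$. Using $w(k/n)\le1/\alpha$ and a), we get
\[
T_m-T_k\ge\Big(1-\frac{u_k}{u_m}\Big)T_m-\frac{4|k-m|R}\alpha\ge|k-m|\Big\{\frac\alpha2(\|\D\|-2R)-\frac{4R}\alpha\Big\}>0.
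\]

For c), let $Y_s=\frac{w(\lambda_n+s/n)}{w(\lambda_n)}C_{m+s}-C_m$, so that
\[
T_{m+s}^2-T_m^2=w^2(\lambda_n)\big(2\langle C_m,Y_s\rangle+\|Y_s\|^2\big).
\]
Uniformly in $|s|\le l$,
\begin{align*}
C_{m+s}-C_m&=\Sigma_s\big(\hat\phi(Z_t)-\mu_2-\lambda_n\D\big)+O(l\bar R)=O(G),\\
\frac{w(\lambda_n+s/n)}{w(\lambda_n)}&=1-\frac{\gamma(1-2\lambda_n)}{\lambda_n(1-\lambda_n)}\,\frac sn+O(l^2/n^2).
\end{align*}
Moreover $\lambda_n+\gamma(1-2\lambda_n)=\kappa+O(1/n)$. Together with a), this gives
\[
Y_s=\Sigma_s\big(\hat\phi(Z_t)-\mu_2-\kappa\D\big)+O\big(l(\bar R+G/n)\big),\qquad\|Y_s\|=O(G).
\]
The inner product of $\D$ with the leading term is $W_s(\hat\tau,\zeta)$. The assertion follows from a) and $l\|\D\|\le G$.
\end{proof}

\subsubsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $M_n$ be the largest average of $F(Z_t)$ over an initial or a final stretch of $\{1,\dots,n\}$. Then $M_n=O_P(1)$. For stretches of length at most $\min(m,n-m)$, this follows from the maximal ergodic theorem, applied forward from time $1$ and, under the reference law, backward from time $n$. Longer stretches have averages at most $Cn^{-1}\sum_{t=1}^nF(Z_t)=O_P(1)$.

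Since $\|C_k\|\le2M_n\min(k,n-k)$ and $\gamma\le1/2$, we have $T_k\le3M_nn\sqrt\alpha$ whenever $\min(k,n-k)<\alpha n$. Proposition~\ref{prop:key}~a) gives $\bar R=o_P(1)$. On $\{\|\D\|\ge\delta\}$, Lemma~\ref{lem:det}~a) then shows $T_m\ge n\lambda(1-\lambda)(\delta-o_P(1))$. Thus
\[
\lim_{\alpha\to0}\limsup_{n\to\infty}P\big(\hat m\notin[\alpha n,(1-\alpha)n],\ \|\D\|\ge\delta\big)=0.
\]
If $\hat m$ lies in this interval and $\|\D\|\ge\delta$, then $|\hat m-m|\ge r$ implies $R_n(r)>\alpha^2\delta/10$ by Lemma~\ref{lem:det}~b). Proposition~\ref{prop:key}~a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Proposition~\ref{prop:key}~b) remains true for some sequence $r=r_n\to\infty$. We use the lemma of \cite{Berbee}: for random elements $U,V$ of Borel spaces there is, on an extension, a copy $V'$ of $V$ that is independent of $U$ and satisfies $P(V'\ne V)=\beta(U,V)$. Apply it to $\hat\tau$ and $(\zeta_t)_{|t|\le r_n}$, and draw the remaining coordinates from their conditional law with fresh randomness. This gives a copy $\zeta'$ of $\zeta$ that is independent of $\hat\tau$ and agrees with $\zeta$ on $|t|\le r_n$ with probability tending to one.

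Let $R'(r)$ be defined like $R_n(r)$, but from $\zeta'$ and with suprema over all $j\ge r$. The proof of Proposition~\ref{prop:key}~a) applies to $R'(r)$, by Lemma~\ref{lem:HR} with $\chi=0$, $\Xi=\hat\tau$ and $N\to\infty$. If $\|\D\|\ge\delta$ and $R'(l)<\delta\min(\kappa,1-\kappa)$, then $W_s(\hat\tau,\zeta')<0=W_0$ for all $|s|\ge l$. Together with Theorem~\ref{thm:rate}, this shows the following for large fixed $l$. On $\{\|\D\|\ge\delta\}$, and outside an event of arbitrarily small limiting probability, $\hat m-m$ and all maximizers of $W(\hat\tau,\zeta')$ lie in $[-l,l]$.

For fixed $l$ we have $G=O_P(1)$ by \ref{A:env}, and $\bar R=o_P(1)$. So the bound in Lemma~\ref{lem:det}~c) is $o_P(1)$. Since $\hat m$ maximizes $T_k$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
As above, we can restrict attention to $|s|\le l$. There, the smallest gap between the values of $W$ at two different points is bounded away from zero in probability. By Theorem~\ref{thm:law}, $\hat m-m$ is the only maximizer of $W(\hat\tau,\zeta')$ with probability tending to one. Since $\zeta'$ is independent of $\hat\tau$, this gives \eqref{eq:cond}.

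For the last assertion, fix $\tau=(\theta,A)$ with $\D\ne0$ and let $s'<s$. Given the past and the regressors at time $s$, the difference $W_s-W_{s'}$ is an affine function of the error at time $s$. Its slope is $\langle\D,A^{1/2}\nabla_\theta f(y,\theta)\rangle$, evaluated at these regressors. This function of $y$ is real analytic, and it is not identically zero because otherwise $\|\D\|^2=0$. The regressors have a density, so $P(W_s=W_{s'})=0$. The functions $\tau\mapsto P(|W_s-W_{s'}|\le\epsilon)$ are upper semicontinuous and decrease to zero as $\epsilon\downarrow0$. By Dini's theorem they do so uniformly on the compact set $\{\theta\in\Theta,\ \|A\|\le1,\ \|\D\|\ge\delta\}$. Independence of $\hat\tau$ and $\zeta'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The score is continuous in $\tau=(\theta,A)$ on a compact set and has an integrable envelope. Its ergodic averages therefore converge almost surely uniformly in $\tau$ (\cite{Rao}). Applied forward and backward from $m$, this yields the conclusion of Proposition~\ref{prop:key}~a) for arbitrary $\hat\tau$. The proof of Theorem~\ref{thm:rate} then applies without change.

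If $\hat\tau\to\tilde\tau$, then $W_s(\hat\tau,\zeta)-W_s(\tilde\tau,\zeta)=o_P(1)$ for every $s$. By the ergodic theorem, $W_s(\tilde\tau,\zeta)\to-\infty$ as $|s|\to\infty$. By Lemma~\ref{lem:det}~c), $\hat m-m$ thus maximizes $W(\tilde\tau,\zeta)$ up to $o_P(1)$. The maximum exceeds all smaller values by a positive amount whose law does not depend on $n$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Rate.} Put $\iota=\sqrt{(H_n+1)/n}=o(\delta_n)$. By \ref{A:local} we can let $L\to\infty$ in Lemma~\ref{lem:HR}. Each of the two maxima in $R_n(r)$ then has expectation at most
\begin{equation}\label{eq:HRlocal}
C(r^{-1/2}+\iota),
\end{equation}
on the right under the reference law, which is within $o(1)$ of the true law. Let $l=\lceil K\delta_n^{-2}\rceil$, so that $l=o(n)$. For large $K$ and $n$, we have $R_n(l)\le\eta^2\|\D\|/10$ with probability close to one. Lemma~\ref{lem:det}~b) with $\alpha=\eta$ gives the rate.

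\emph{Expansion.} Fix $K$. By \eqref{eq:HRlocal}, $\bar R=O_P(\iota)$ and
\[
G\le l\|\D\|+\sum_{i\ge0:\,2^i\le l}2^{i+1}R_n(2^i)=O_P(l\delta_n+\sqrt l+l\iota)=O_P(1/\delta_n).
\]
The bound in Lemma~\ref{lem:det}~c) is therefore $O_P(\iota/\delta_n+1/(n\delta_n^2))=o_P(1)$.

\emph{Decoupling.} Let $l_0=\lceil\delta_n^{-1/2}\rceil$. The first $l_0$ observations on each side contribute $O_P(\delta_nl_0)=o_P(1)$ to $W$ and can be ignored. We have $lH_n/n\to0$. By Lemma~\ref{lem:info}, on each side the conditional law of $(\xi_{l_0},\dots,\xi_l)$ given $(\xi_0,S_N,\xi_N)$ is within $o_P(1)$ in total variation of its conditional law given $\xi_0$. Since $\beta_i(l_0)\to0$, the latter is within $o_P(1)$ of the stationary law.

The two sides are conditionally independent given $(Z_m,Z_{m+1})$, and $\hat\tau$ is determined by $\omega$ and the two triples $(\xi_0,S_N,\xi_N)$. Up to $o(1)$ in total variation, we may thus replace the two stretches by stationary ones that are independent of each other and of $\hat\tau$.

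\emph{Limit.} We can now condition on $\hat\tau$. It suffices to consider a deterministic sequence $\tau_n$ along which $\|\D\|/\delta_n$ and $\hat\sigma$ stay in a compact subset of $(0,\infty)$. Let $\varphi=\langle\D,\hat\phi\rangle/\|\D\|$. By the covariance inequality for mixing sequences, its autocovariances in regime $i$ are at most $C\beta_i(k)^{1-2/\upsilon}$ in absolute value. In particular, $\hat\sigma$ is always bounded. The stationary laws of $k+1$ consecutive observations in the two regimes have distance at most $(2k+1)\tv{\pi_1\otimes P_1-\pi_2\otimes P_2}\to0$. With the moment bound, it follows that the long-run variance in the second regime is $\hat\sigma^2+o(1)$.

On each side let $u=\sum_{k\ge0}(P^k\varphi-\pi\varphi)$. As in the proof of Lemma~\ref{lem:HR}, $\|u\|_a\le C$ with $a>2$. Uniformly over at most $l$ steps, the centered partial sums of $\varphi$ differ by $o_P(\sqrt l)$ from those of the stationary martingale differences $u(\xi_t)-Pu(\xi_{t-1})$, whose variance is the long-run variance. These differences are bounded in $L^a$, which gives Lindeberg's condition. Their squares are uniformly integrable and mix at a rate that is uniform in $n$, so they satisfy the weak law of large numbers. The martingale invariance principle (\cite{McLeish}) gives
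\[
\hat\sigma^{-2}\,W_{\lfloor s\hat\sigma^2/\|\D\|^2\rfloor}\ \Longrightarrow\ B(s)-|s|\,g(s)
\]
in the uniform topology on any given compact interval, once $K$ is large enough. The limit is continuous, tends to $-\infty$ and has an almost surely unique maximizer. The rescaled error is tight by the first step. The argmax theorem (\cite{KP}) completes the proof.
\end{proof}

\subsection{Proofs of Section 4: Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Divide $[0,1]$ into $\lceil cn\rceil$ equal cells, and let $S$ count the regressors in each cell. As in Proposition~\ref{prop:training}~a), $\limsup H_n/n\le c\log(e(1+c)/c)$, which is smaller than $\epsilon$ for small $c$. The proportion of empty cells tends to $e^{-1/c}$ in probability.

Consider the continuous function that is a tent of height one on every empty cell and zero elsewhere. By the universal approximation theorem (\cite{HSW}), there is a logistic network $b_1$, determined by $S$, within uniform distance $1/n$ of it on $[0,1]$. Let $b_0(y)=\psi(y-1/2)-1/2$ and $b=b_0+b_1$. Give $\hat\theta$ the inner weights of $b$ and set all $\nu_i=0$. Put $\hat A=vv^{\mathsf T}$, where $v$ contains the intercept and the outer weights of $b$ in the positions of $\nu_0,\dots,\nu_h$, and zeros elsewhere. Then $\hat\phi(x,y)$ is $b(y)x$ times a unit vector. So \ref{A:env} holds with $F=3|x|$, and $\|\D\|=2|\int_0^1b|\to e^{-1/c}$ in probability.

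No observation lies in an empty cell, so $\sum_t|b_1(\Y_t)X_t|\le n^{-1}\sum_t|X_t|=O_P(1)$. Since $b_0(\Y_t)$ is symmetric about zero, the variables $b_0(\Y_t)X_t$, $t=1,\dots,n$, are centered and i.i.d. By Donsker's theorem, $n^{-1/2}\|C_{\lfloor ns\rfloor}\|$ converges to a positive multiple of the absolute value of a Brownian bridge. With positive probability, its supremum over a small neighborhood of $\lambda$ is smaller than its overall supremum. Hence $\hat m/n$ is not consistent.
\end{proof}

\end{document}
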